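# Two Proxies for Any Loss: Nonparametric Robustness to Hidden Shifts and Its Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction that is robust to interventions on a hidden variable, when the training data contain two noisy proxies of it. Oberst et al. (2021) solved this problem at the population level for linear models, additive noise and squared loss. We remove all three restrictions and determine how much data the problem requires. When the proxies are replicates of one unknown mechanism, a generalized eigenvalue of observable moments gives the worst-case risk of any predictor under any bounded loss, provided that the mechanism is complete. Its empirical version satisfies an oracle inequality that needs no completeness. We then allow two different unknown mechanisms, with ill-posedness $\tau$ in dimension $d$, and a conditional risk of smoothness $s$. The minimax rate for evaluating the robust risk, and for selecting a robust predictor, is $n^{-1/2}$ when $s>\tau+d/4$. When $s<\tau+d/4$ it is $n^{-2s/(4\tau+d)}e^{-\Theta(\sqrt{\log n})}$, where the last factor appears in both the upper and the lower bound.

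## 1 Introduction

A predictor can fail after deployment because the population has changed in a respect that was never recorded. Anchor regression (Rothenhäusler et al., 2021) protects against changes in an observed variable $A$, called the anchor. Oberst et al. (2021) showed that in a linear structural causal model, two noisy linear proxies can take the place of $A$.

Many applications fall outside that model. The predictor may be a neural network, the loss may be the classification error, and the proxies may be human annotations whose errors depend on $A$ in an unknown way. We ask whether two proxies are still enough in that setting, and at what statistical cost.

**Conceptual example**: Let $A=\pm1$ with equal probability. Two annotators independently report $W,Z\in\{\pm1\}$, with $E[W\mid A]=E[Z\mid A]=\varsigma A$ for an unknown $\varsigma\in(0,1)$. Suppose that a classifier errs with probability $(1+\epsilon A)/2$. One annotation reveals only the product $\epsilon\varsigma$, so the error rate of the worse group is not identified. With two annotations we learn $\varsigma^2=E[WZ]$. Setting $h(w)=1+w/\varsigma$ gives
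$$E\big[\tfrac12h(W)h(Z)\mid A\big]=\tfrac12(1+A)^2=2\cdot\mathbf 1\{A=1\}.$$
Weighting the data by $\frac12h(W)h(Z)$ therefore reproduces the intervention $do(A:=1)$, although the weight is negative whenever the annotators disagree.

**Squares as interventions**: For replicated proxies, the conditional mean of $h(W)h(Z)$ is a square for every $h$. An adversary can therefore choose $h$ freely, without knowing the noise mechanism, and will always produce a valid intervention. Our contributions start from this observation.

- *An exact objective for any loss*: In Section 3.1 we express the worst-case risk as an observable eigenvalue, with no restriction on the anchor space or the predictor.
- *A finite-sample guarantee*: In Section 3.2 we bound the risk of the learned predictor under every intervention simultaneously. The bound needs no completeness or smoothness.
- *The minimax rate*: In Section 4 we give our main result, matching upper and lower bounds for two unknown and possibly different mechanisms. It covers Kullback–Leibler, variance and Hellinger objectives, and the nonlinear anchor penalty.

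## 2 Preliminaries

### 2.1 Notation

We write $\hat E$ for the average over $n$ i.i.d. observations. For functions of $A$, the norm $\|\cdot\|$ and the inner product are those of $L^2(P_A)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c,C$ may change from line to line and never depend on $n$. Proofs are in the supplement.

### 2.2 Nonparametric causal model

Let $V=(X,Y)$ collect the covariates and the target. A predictor $\theta$ incurs a loss $\ell_\theta=\ell_\theta(V)\in[0,1]$.

**Assumption 1 (Two proxies).** The unobserved anchor $A$ takes values in an arbitrary measurable space. The variables $V,W,Z$ are mutually independent given $A$.

An *intervention* replaces $P_A$ by a law $Q$ with density $q=dQ/dP_A$, and leaves all conditional laws given $A$ unchanged. Define
$$r_\theta(A)=E[\ell_\theta\mid A],\qquad T_Wh=E[h(W)\mid A],\qquad T_Zh=E[h(Z)\mid A].$$
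The risk under $Q$ is $E_Q\ell_\theta=E[q\,r_\theta]$. We drop $\theta$ when it is fixed. The proxy $W$ is *complete* if $\{T_Wh:h\text{ bounded}\}$ is dense in $L^2(P_A)$.

### 2.3 Robust objectives

Fix $\lambda>0$ and put $\kappa=1/\lambda$. Let $\Delta(Q)=1-(E\sqrt q)^2$, whose sublevel sets are the Hellinger balls around $P_A$. We consider three objectives:
$$\begin{aligned}
\mathsf R_{H}(\theta)&=\sup_Q\{E_Q\ell_\theta-\kappa\,\Delta(Q)\},\\
\mathsf R_{KL}(\theta)&=\sup_Q\{E_Q\ell_\theta-\kappa\,\mathrm{KL}(Q\|P_A)\}=\kappa\log Ee^{\lambda r_\theta},\\
\mathsf R_{\mathrm{Var}}(\theta)&=Er_\theta+\lambda\operatorname{Var}(r_\theta).
\end{aligned}$$
The first two approach the training risk as $\lambda\to0$, and the risk under the worst of all interventions as $\lambda\to\infty$. The third is the objective of Krueger et al. (2021). The function $\Delta$ is convex in $Q$, by the reverse Minkowski inequality. Lagrange duality thus gives the worst-case risk over $\{\Delta\le\rho\}$, for $\rho>0$, as $\inf_{\kappa>0}\{\mathsf R_H+\kappa\rho\}$.

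## 3 Distributional robustness with replicated proxies

**Assumption 2 (Replicates).** $W$ and $Z$ have the same conditional law given $A$. We then write $T=T_W=T_Z$.

This holds, for example, when an assay is run twice, or when two annotators are drawn independently from one pool. The common law is unknown and arbitrary.

### 3.1 An exact objective

**Definition 1 (Cross-proxy robust risk).** With the supremum taken over bounded $h$ for which the denominator is positive, let
$$\mathsf R_\times(\theta)=\sup_h\frac{E[\ell_\theta\,h(W)h(Z)]-\kappa\operatorname{Cov}(h(W),h(Z))}{E[h(W)h(Z)]}.$$

**Theorem 1.** *Under Assumptions 1 and 2, $\mathsf R_\times(\theta)\le\mathsf R_H(\theta)$. If $W$ is complete, the following also hold.*

1. $\mathsf R_\times(\theta)=\mathsf R_H(\theta)$.
2. *For $z>1$,*
$$E[(z-r_\theta)^{-1}]=\sup_h\{2Eh(W)-E[(z-\ell_\theta)h(W)h(Z)]\}.$$
*Hence the law of $r_\theta(A)$ is identified, and so is the worst-case risk over every $f$-divergence ball.*
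3. *For every square-integrable function $R$ of $V$,*
$$E[(E[R\mid A])^2]=\sup_h\{2E[Rh(W)]-E[h(W)h(Z)]\}.$$

When $R$ is the residual of a predictor, the left side of part 3 is the nonlinear anchor penalty (Bühlmann, 2020). Restricting $h$ to linear functions gives the cross-proxy penalty of Oberst et al. (2021).

Part 3 also retains their guarantee for shifts outside the training support. Suppose that the residual has the form $R=w^\top(M(A)+\varepsilon)$, with $M(A)$ and $\varepsilon$ centered and independent, as it does for a linear predictor in an additive structural model. Here $M$ may be nonlinear. As in Rothenhäusler et al. (2021), $ER^2+\lambda E[(E[R\mid A])^2]$ is then the largest mean squared error obtained by replacing $M(A)$ with an independent shift $\nu$ satisfying $E[\nu\nu^\top]\preceq(1+\lambda)E[M(A)M(A)^\top]$.

Some condition such as completeness is needed for equality in part 1. Replacing $A$ by $(A,V)$ preserves both assumptions and the observed law, but changes $r_\theta$ into $\ell_\theta$.

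### 3.2 Learning from a finite sample

Let $\Theta$ be a finite set of predictors. An infinite class can be replaced by a sup-norm net of its losses, since $\mathsf R_H$ is 1-Lipschitz in the loss. Choose features $\phi$ with values in $\mathbb R^D$, scaled so that $\|\phi(w)\|^2\le D$ and $E[\phi(W)\phi(W)^\top]\preceq\mathrm{Id}$. Write $h_u=u^\top\phi$ and
$$t=6\sqrt{D\log\big(2D(|\Theta|+2)/\delta\big)/n}.$$

**Definition 2 (Empirical cross-proxy robust risk).** Let
$$\hat{\mathsf R}(\theta)=-\kappa+\left[\sup_{u\ne0}\frac{\hat E[\ell_\theta h_u(W)h_u(Z)]+\kappa(\hat Eh_u(W))^2-(1+\kappa)t\|u\|^2}{\hat E[h_u(W)h_u(Z)]+2t\|u\|^2}\right]_+,$$
with the bracket set to zero if the denominator is not positive definite. Let $\hat\theta$ minimize $\hat{\mathsf R}$ over $\Theta$.

The supremum is the largest generalized eigenvalue of two symmetric $D\times D$ matrices. We measure how hard an intervention is to see through the proxies by
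$$\mathcal K_t(Q)=\min_u\big\{\|\sqrt q-Th_u\|^2+t\|u\|^2\big\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $t\le1$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all interventions $Q$,*
$$E_Q\ell_\theta-\kappa\Delta(Q)-4(1+\kappa)\sqrt{\mathcal K_t(Q)}\ \le\ \hat{\mathsf R}(\theta)\ \le\ \mathsf R_H(\theta).$$
*In particular,*
$$E_Q\ell_{\hat\theta}\le\min_\theta\mathsf R_H(\theta)+\kappa\Delta(Q)+4(1+\kappa)\sqrt{\mathcal K_t(Q)}.$$
*On the same event, if $Q_\theta$ attains the supremum defining $\mathsf R_H(\theta)$, then*
$$\mathsf R_H(\theta)-\hat{\mathsf R}(\theta)\le6(1+\kappa)\,\mathcal K_t(Q_\theta).$$

The last bound is quadratic in the approximation error and needs no eigenvalue gap. Because $\hat{\mathsf R}$ is a lower confidence bound, one can also try several feature maps, divide $\delta$ among them, and keep the largest value. The bounds then hold with the best feature map for each $Q$.

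## 4 Minimax rates with two unknown mechanisms

We now drop Assumption 2 and ask for the best possible accuracy.

### 4.1 The model class

Let the proxies take values in the torus $[0,1)^d$. Fix an orthonormal basis $(\psi_\alpha)$ of periodized, compactly supported wavelets (Giné and Nickl, 2016, Section 4.3). Let $|\alpha|$ denote the level, and give $\psi_0\equiv1$ level zero. We use three standard facts:

- level $j$ contains $\asymp2^{jd}$ functions;
- $\sum_{|\alpha|=j}|\psi_\alpha(w)|\le C2^{jd/2}$ for all $w$;
- for large $j$, at least $c2^{jd}$ functions of level $j$ have pairwise disjoint supports.

Define $\|h\|_{p}^2=\sum_\alpha2^{2p|\alpha|}|h_\alpha|^2$, where $h_\alpha$ are the coefficients of $h$. For sufficiently regular wavelets this is equivalent to the Sobolev norm of order $p$. Let $\Psi_J=(2^{\tau|\alpha|}\psi_\alpha)_{|\alpha|\le J}$.

**Assumption 3 (Ill-posedness $\tau>d/2$).** The pair $(W,Z)$ has a density bounded by $L$. For all $h$, both $\|T_Wh\|$ and $\|T_Zh\|$ are at most $L\|h\|_{-\tau}$. For all $J$, the smallest singular value of $E[\Psi_J(Z)\Psi_J(W)^\top]$ is at least $1/L$.

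The last condition is the analogue of the invertibility of $E[ZW^\top]$ in the linear theory. For replicates, the last two conditions amount to the usual link condition $\|Th\|\asymp\|h\|_{-\tau}$ (Chen and Reiss, 2011). We extend $T_W$ and $T_Z$ by continuity to all $h$ with $\|h\|_{-\tau}<\infty$.

**Assumption 4 (Smoothness $s>0$).** For every smooth $\chi:[0,1]\to\mathbb R$, there are $h,h'$ with $\chi(r)=T_Wh=T_Zh'$ and
$$\|h\|_{s-\tau},\ \|h'\|_{s-\tau}\le L\|\chi\|_{C^{\lfloor s\rfloor+1}}.$$

For example, let $A$ have a density on the torus that is bounded above and below, and let $r$ be Hölder of some order greater than $s$. Let $W,Z$ be $A$ plus i.i.d. noise whose Fourier coefficients have modulus $\asymp(1+|k|)^{-\tau}$. Both assumptions then hold, because convolution with the noise is an isomorphism between Sobolev spaces whose orders differ by $\tau$. If $A$ is uniform and these coefficients are positive, the two noise laws may differ.

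The assumptions themselves require neither additivity nor a known dimension of $A$. When $s<\tau$, the solutions $h,h'$ may be generalized functions, so a square-integrable bridge function need not exist.

### 4.2 The rate

Let $\mathcal P$ be the class of models and losses satisfying Assumptions 1, 3 and 4. For an objective $\mathsf R$, define the minimax error
$$\varepsilon_n=\inf_{\tilde{\mathsf R}}\sup_{\mathcal P}E|\tilde{\mathsf R}-\mathsf R|,$$
where $\tilde{\mathsf R}$ ranges over all functions of $n$ i.i.d. observations of $(\ell,W,Z)$. Put $\beta=2s/(4\tau+d)$.

**Theorem 3.** *Fix $d\ge1$, $\tau>d/2$, $s>0$ and a sufficiently large $L$. Let $\mathsf R$ be $\mathsf R_{KL}$ or $\mathsf R_{\mathrm{Var}}$ with any $\lambda>0$, or $\mathsf R_H$ with $\lambda\le1/(2L^3)$. For all large $n$,*
$$\begin{aligned}
n^{-\beta}e^{-C\sqrt{\log n}}&\le\varepsilon_n\le n^{-\beta}e^{-c\sqrt{\log n}}&&\text{if }s<\tau+d/4,\\
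cn^{-1/2}&\le\varepsilon_n\le C(\log n/n)^{1/2}&&\text{if }s=\tau+d/4,\\
cn^{-1/2}&\le\varepsilon_n\le Cn^{-1/2}&&\text{if }s>\tau+d/4.
\end{aligned}$$
*The same bounds hold on the subclass of replicates, where $\mathsf R_H$ is covered for every $\lambda<1$. They also hold for the functional $E[r^2]$.*

The functional $E[r^2]$ is the anchor penalty when the role of $\ell$ is played by a residual rescaled to $[0,1]$. The theorem carries over from evaluating a predictor to selecting one.

**Corollary 1.** *In the setting of Theorem 3, let $\bar\varepsilon_n$ be the upper bound stated there, and let $\mathsf R$ be one of the three objectives. Suppose that Assumption 4 holds for every $\theta\in\Theta$.*

1. *Let $N=\lceil8\log(|\Theta|/\delta)\rceil$, and let $n/N$ be large. There is a selection rule $\tilde\theta$ such that $\mathsf R(\tilde\theta)-\min_\theta\mathsf R(\theta)\le8\bar\varepsilon_{\lfloor n/N\rfloor}$ with probability at least $1-\delta$.*
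2. *There is a set of two predictors for which every rule, in some model, has excess robust risk at least the lower bound of Theorem 3, with adjusted constants, with probability at least $1/3$.*
3. *Suppose that the proxies are replicates, $s\le\tau$, $\lambda<1$ and $n\ge C\log(n|\Theta|/\delta)$. The eigenvalue method of Section 3.2, maximized over wavelet levels, has excess $\mathsf R_H$-risk at most $C(\log(n|\Theta|/\delta)/n)^{\beta}$ with probability at least $1-\delta$. It needs neither $s$ nor $\tau$.*

### 4.3 Where the rate comes from

At level $J$, the cross-moments of the proxies have size $2^{-2\tau J}$, while their sampling error has operator norm about $(2^{Jd}/n)^{1/2}$. The two are equal when $2^{J(4\tau+d)}\approx n$, and the bias at that level is $2^{-2sJ}\approx n^{-\beta}$.

Beyond that level the empirical matrix cannot be inverted reliably, but low-degree polynomials in the true matrix can still be estimated without bias. Going $k$ levels further with a polynomial of degree about $k$ reduces the error by a factor $e^{-ck}$ and inflates the variance by $e^{Ck^2}$. This allows $k\asymp\sqrt{\log n}$.

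The lower bound shows that this trade-off cannot be avoided. It hides the answer in the product of signs around a cycle of length $\sqrt{\log n}$.

## 5 Discussion and related work

Worst-case risk under shifts in an observed variable has been studied for linear models (Rothenhäusler et al., 2021; Londschien, 2026) and for general losses (Duchi et al., 2020). Kostin et al. (2025) treat linear models in which that risk is only partially identified. For hidden variables, the closest works are Oberst et al. (2021) and Srivastava et al. (2020). The latter allow general losses and a single proxy, and their bound contains a term due to the proxy noise. In contrast, the error in Theorem 3 vanishes at a fixed noise level. Proxy methods for domain adaptation (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026) use data from a specific target population, which we do not require. We know of no earlier minimax rate for a worst-case risk over a variable seen only through unknown noise mechanisms.

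Multiplying replicates to remove noise is classical (Fuller, 1987). Optimizing over squared functions to obtain a generalized eigenvalue problem is due to Lasserre (2011), and Weber et al. (2022) use square roots of densities to certify risk over Hellinger balls. Spectral methods for latent variables (Hu and Schennach, 2008; Bonhomme et al., 2016; Deaner, 2023) aim to recover the latent mechanisms themselves. We do not rely on those results, and we do not claim that completeness alone suffices for two different mechanisms. Our estimating equations resemble the bridge equations of Miao et al. (2018).

The upper bound builds on higher-order bias correction (Robins et al., 2008) and on polynomial estimators of inverse quadratic forms (Kong and Valiant, 2018). The lower bound uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). For comparison, in a sequence model with a *known* operator and $d=1$, a quadratic functional can be estimated at rate $n^{-4s/(4s+4\tau+1)}$ below the same threshold (Butucea and Meziani, 2011). This is polynomially faster than the rate in Theorem 3.

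Several limits remain. For general losses, the interventions must have a density with respect to $P_A$. Our lower-bound models have an infinite-dimensional anchor, and smaller classes, such as additive noise models, may permit faster rates. The estimator behind Theorem 3 uses $(s,\tau,L)$. We do not match the constants in the factor $e^{-\Theta(\sqrt{\log n})}$, nor the logarithm at the threshold. Finally, we do not study the computational cost of minimizing over $\theta$.

## Supplementary Materials

- (Section A): Two auxiliary lemmas.
- (Section B): Proofs of Theorems 1 and 2.
- (Section C): The upper bound in Theorem 3.
- (Section D): The lower bound in Theorem 3.
- (Section E): Proof of Corollary 1.

## A Auxiliary results

Define the self-adjoint operator $\mathcal Ng=rg+\kappa Eg$ on $L^2(P_A)$. It satisfies $0\preceq\mathcal N\preceq(1+\kappa)\mathrm{Id}$. Let $\Lambda=\|\mathcal N\|$.

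**Lemma A.1.** *We have $\mathsf R_H=\Lambda-\kappa$. If $Q$ attains $\mathsf R_H$, then $\mathcal N\sqrt q=\Lambda\sqrt q$. If $\kappa>1$, then $\Lambda$ is the unique solution in $[\kappa,\kappa+1]$ of $\kappa E[(\Lambda-r)^{-1}]=1$, and $\mathsf R_H$ is attained at $\sqrt q\propto(\Lambda-r)^{-1}$.*

*Proof.* For $g=\sqrt q$,
$$\langle g,\mathcal Ng\rangle=E_Q\ell-\kappa\Delta(Q)+\kappa.\tag{1}$$
Replacing a unit vector $g$ by $|g|$ cannot decrease $\langle g,\mathcal Ng\rangle$. This proves the first two claims.

For $\kappa>1$, the function $y\mapsto\kappa E[(y-r)^{-1}]$ is continuous and strictly decreasing on $[\kappa,\kappa+1]$. It is at least 1 at the left end and at most 1 at the right end. Let $y$ be the point where it equals 1. Then $(y-r)^{-1}$ is an eigenvector of $\mathcal N$ with eigenvalue $y$. Cauchy–Schwarz gives $\kappa(Eg)^2\le E[(y-r)g^2]$ for every $g$, so $y=\Lambda$. ∎

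The next lemma is a version of the bound of Polyanskiy and Wu (2020), whose argument we include.

**Lemma A.2 (Information percolation).** *Consider a finite graph with distinct vertices $o,o'$. Let $\sigma_o=1$, and give all other vertices independent uniform signs. Given the signs, each edge $e=\{i,j\}$ independently produces an observation $Y_e$ with density $p_e^+$ or $p_e^-$, according to the sign $S_e=\sigma_i\sigma_j$. Suppose that $\int(\sqrt{p_e^+}-\sqrt{p_e^-})^2\le\pi_e\le1$. Then the mutual information satisfies*
$$I(\sigma_{o'};(Y_e)_e)\le\log2\cdot P(o\leftrightarrow o'),$$
*where the probability is that of an open path from $o$ to $o'$ when edges are independently open with probabilities $\pi_e$.*

*Proof.* Fix an edge and drop its index. Let $i(x)=I(S;Y)$ when $P(S=1)=x$, and let $\mathsf h(x)$ be the binary entropy. By Cauchy–Schwarz, $x(1-x)(\sqrt{p^+}+\sqrt{p^-})^2\le xp^++(1-x)p^-$. Therefore
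$$-i''(x)=\int\frac{(p^+-p^-)^2}{xp^++(1-x)p^-}\le\frac{\pi}{x(1-x)}=-\pi\,\mathsf h''(x).$$
So $\pi\mathsf h-i$ is concave. For any Markov chain $U\to S\to Y$, Jensen's inequality then gives $I(U;Y)\le\pi I(U;S)$.

Apply this with $U=\sigma_{o'}$, conditionally on the observations from all other edges. It shows that the information about $\sigma_{o'}$ cannot decrease if $Y_e$ is replaced by an observation that reveals $S_e$ with probability $\pi_e$, and is blank otherwise. Replace the edges one at a time. In the resulting model, suppose that no path of revealed edges joins $o'$ to $o$. Flipping all signs in the component of $o'$ then leaves the data unchanged, so the data carry no information about $\sigma_{o'}$. Otherwise they carry at most $\log2$. ∎

## B Proofs for Section 3

**Proof of Theorem 1.** Let $g=Th$. Conditional independence gives
$$E[h(W)h(Z)]=\|g\|^2,\qquad E[\ell h(W)h(Z)]=E[rg^2],\qquad Eh(W)=Eh(Z)=Eg.$$
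The ratio in Definition 1 is therefore $\langle g,\mathcal Ng\rangle/\|g\|^2-\kappa$. By Lemma A.1 it is at most $\mathsf R_H$, and its supremum equals $\mathsf R_H$ when the range of $T$ is dense.

In part 2, the expression being maximized is $2Eg-E[(z-r)g^2]$. It is continuous on $L^2(P_A)$, and its maximum is $E[(z-r)^{-1}]$. Expanding in $1/z$ yields all moments of $r$, and these determine its law on $[0,1]$. Replacing $q$ by $E[q\mid r]$ preserves the risk and does not increase any $f$-divergence. So the worst-case risk over an $f$-divergence ball depends only on that law.

In part 3, the expression is $2\langle E[R\mid A],g\rangle-\|g\|^2$, whose maximum is $\|E[R\mid A]\|^2$. ∎

**Proof of Theorem 2.** We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). Let $M$ be a random $d_1\times d_2$ matrix with $\|M\|\le b$ and $\|EMM^\top\|,\|EM^\top M\|\le v$. Then
$$P(\|\hat EM-EM\|\ge x)\le(d_1+d_2)\exp\Big(-\frac{nx^2/2}{v+2bx/3}\Big).$$
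Apply this with $b=v=D$ and $x=t/3$ to $\phi(W)$, to $\phi(W)\phi(Z)^\top$, and to each $\ell_\theta\phi(W)\phi(Z)^\top$. With probability at least $1-\delta$, all these deviations are at most $t/3$. We work on that event.

Put $g_u=Th_u$. Let $\mathsf n(u)$ and $\mathsf d(u)$ be the numerator and denominator in Definition 2. Since $\|E\phi(W)\|\le1$, we have for all $u$
$$0\le\langle g_u,\mathcal Ng_u\rangle-\mathsf n(u)\le2(1+\kappa)t\|u\|^2,\qquad t\|u\|^2\le\mathsf d(u)-\|g_u\|^2\le3t\|u\|^2.\tag{2}$$
Thus $\mathsf n(u)\le\Lambda\,\mathsf d(u)$, which proves $\hat{\mathsf R}\le\mathsf R_H$.

Now let $g=\sqrt q$, $\mu=\langle g,\mathcal Ng\rangle$ and $\mathcal K=\mathcal K_t(Q)$. Let $u$ attain $\mathcal K$, and put $e=g_u-g$. The first-order condition for $u$ gives $\|g_u\|^2+t\|u\|^2=\langle g,g_u\rangle=1-\mathcal K$. Hence $\mathsf d(u)\ge1-\mathcal K$. By (2),
$$\begin{aligned}
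\mu\,\mathsf d(u)-\mathsf n(u)&\le\langle g_u,(\mu-\mathcal N)g_u\rangle+5(1+\kappa)t\|u\|^2\\
&\le2\langle e,(\mu-\mathcal N)g\rangle+5(1+\kappa)\mathcal K.
\end{aligned}$$
The second line uses $\langle g,(\mu-\mathcal N)g\rangle=0$ and $\|\mu-\mathcal N\|\le1+\kappa$. For $\mathcal K<1$ it follows that
$$\mu-\kappa-\hat{\mathsf R}\le(1+\kappa)\frac{2\sqrt{\mathcal K}+5\mathcal K}{1-\mathcal K}.$$
The left side is also at most $1+\kappa$. Treating $\mathcal K\le1/16$ and $\mathcal K>1/16$ separately bounds it by $4(1+\kappa)\sqrt{\mathcal K}$. With (1), this proves the first display of the theorem. The second follows from the definition of $\hat\theta$.

If $Q=Q_\theta$, then $(\mu-\mathcal N)g=0$ by Lemma A.1, so the term $2\sqrt{\mathcal K}$ disappears. Splitting at $\mathcal K=1/6$ gives the bound $6(1+\kappa)\mathcal K$. ∎

## C The upper bound in Theorem 3

### C.1 Reduction to a resolvent

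Let $F(z)=E[(z-r)^{-1}]$, and let $\Gamma$ be the circle $|z-\frac12|=\varrho$. In general, take $\varrho=L^3$. For replicates, any fixed $\varrho>1/2$ will do. If the objective is $\mathsf R_H$, the stated conditions on $\lambda$ allow $\kappa>\varrho+1/2$.

It suffices to construct $\hat F$ such that $\sup_{z\in\Gamma}E|\hat F(z)-F(z)|$ has the claimed order. Indeed, for $\chi$ holomorphic on a neighborhood of the closed disc,
$$E\chi(r)=\frac1{2\pi i}\oint_\Gamma\chi(z)F(z)\,dz.$$
Substituting $\hat F$ and taking the real part estimates this with error at most $\mathcal E\sup_\Gamma|\chi|$, where $\mathcal E=\oint_\Gamma|\hat F-F|\,|dz|$. The choices $\chi(x)=x,\ x^2,\ e^{\lambda x}$, with the estimates clipped to their possible ranges, handle $\mathsf R_{\mathrm{Var}}$, $E[r^2]$ and $\mathsf R_{KL}$.

For $\mathsf R_H$, the choices $\chi(x)=(y-x)^{-1}$ estimate $F(y)$ to within $C\mathcal E$, uniformly over $y\in[\kappa,\kappa+1]$. Choose the $y$ at which the estimate of $\kappa F(y)$ is closest to 1. Since $|F'|\ge(\kappa+1)^{-2}$ on this interval, Lemma A.1 shows that this $y$ is within $C\mathcal E$ of $\Lambda$.

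From now on $z\in\Gamma$ is fixed, and all constants are uniform in $z$.

### C.2 Approximation at level $J$

Write $\Psi=\Psi_J$, and let
$$H=E[(z-\ell)\Psi(Z)\Psi(W)^\top],\qquad m_W=E\Psi(W),\qquad m_Z=E\Psi(Z).$$
Since $\|v^\top\Psi\|_{-\tau}=\|v\|$, Assumption 3 gives $\|H\|\le C$. Writing $z-\ell=(z-\frac12)-(\ell-\frac12)$ shows that $\sigma_{\min}(H)\ge\varrho/L-L^2/2$, which is positive for $\varrho=L^3$. For replicates, let $g=T(v^\top\Psi)$. Then
$$|v^*Hv|=\big|E[(z-r)|g|^2]\big|\ge(\varrho-\tfrac12)\|g\|^2\ge(\varrho-\tfrac12)\|v\|^2/L.$$
In both cases, the singular values of $H$ lie in a fixed interval $[c,C]$.

Define $v_J=H^{-1}m_Z$, $v_J'=(H^\top)^{-1}m_W$ and $F_J=m_W^\top v_J$. For all $v,v'$,
$$m_W^\top v+m_Z^\top v'-v'^\top Hv=F_J-(v'-v_J')^\top H(v-v_J).\tag{3}$$
We will use the notation
$$\Omega=\operatorname{diag}(2^{2\tau|\alpha|})_{|\alpha|\le J},\qquad|v|_\Omega^2=v^*\Omega v,\qquad w_J=\|\Omega\|_F,\qquad b_J=1+2^{2J(\tau-s)}.$$
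Note that $w_J^2\asymp2^{J(4\tau+d)}$, and that $|v|_\Omega$ is the Lebesgue $L^2$ norm of $v^\top\Psi$.

**Lemma C.1.** *We have $|F_J-F(z)|\le C2^{-2sJ}$, $\|v_J\|\le C$ and $|v_J|_\Omega^2\le Cb_J$. For $J_1\ge J$, after padding with zeros, $\|v_J-v_{J_1}\|\le C2^{-sJ}$. The same bounds hold for $v'_J$.*

*Proof.* Let $g=(z-r)^{-1}$. Applying Assumption 4 to its real and imaginary parts gives $g=T_Wh=T_Zh'$, with $\|h\|_{s-\tau},\|h'\|_{s-\tau}\le C$. Let $u_J^\top\Psi$ and $u_J'^\top\Psi$ be the truncations of $h$ and $h'$ at level $J$. Then $\|u_J\|\le C$, $|u_J|_\Omega^2\le Cb_J$ and $\|u_J-u_{J_1}\|\le C2^{-sJ}$, and likewise for $u'_J$.

The errors $e=g-T_W(u_J^\top\Psi)$ and $e'=g-T_Z(u_J'^\top\Psi)$ have norm at most $C2^{-sJ}$. Moreover,
$$m_Z-Hu_J=E[(z-r)\,e\,T_Z\Psi],$$
so $\|v_J-u_J\|\le C2^{-sJ}$. The same argument applies to $v_J'-u_J'$. Together with $\|\Omega\|\le2^{2\tau J}$, this proves the bounds on the vectors.

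At $(v,v')=(u_J,u'_J)$, the left side of (3) equals $F(z)-E[(z-r)ee']$. Comparing this with the right side proves the first claim. ∎

### C.3 An unbiased iteration

Use half of the sample to form independent batches of size $n'\asymp n/\log n$. One *step* takes two fresh batches and sets
$$y=\hat m_{Z,1}-\hat H_1v,\qquad v^+=v+\eta\hat H_2^*y.$$
Hats denote batch averages. The constant $\eta$ is chosen so that $P=\mathrm{Id}-\eta H^*H$ has norm at most a constant $q_0<1$.

For the current random iterate $v$, put
$$\delta=\|Ev-v_J\|,\qquad\mathsf S=\|\operatorname{Cov}v\|_F,\qquad B=b_J+2^{2\tau J}\delta^2,\qquad K=w_J^2/n'.$$

**Lemma C.2.** *After one step,*
$$\delta^+\le q_0\delta,\qquad\mathsf S^+\le\big(q_0^2+CK(1+K)\big)\mathsf S+C(1+K)\sqrt{K/n'}\,B.$$

*Proof.* The batches are independent of $v$ and of each other, so $Ev^+-v_J=P(Ev-v_J)$. This gives the first inequality.

The bound on the density of $(W,Z)$ gives $E|x^\top\Psi(Z)|^2|v^\top\Psi(W)|^2\le L|x|_\Omega^2|v|_\Omega^2$ for fixed $x,v$, and similarly for each factor alone. Hence
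$$\operatorname{Cov}(y\mid v)\preceq\frac C{n'}(1+|v|_\Omega^2)\,\Omega,\qquad\operatorname{Cov}(\hat H_2^*y\mid y)\preceq\frac C{n'}|y|_\Omega^2\,\Omega.\tag{4}$$
Any random vector $x$ satisfies
$$E|x|_\Omega^2=|Ex|_\Omega^2+\operatorname{tr}(\Omega\operatorname{Cov}x)\le|Ex|_\Omega^2+w_J\|\operatorname{Cov}x\|_F.$$
With Lemma C.1, this gives
$$1+E|v|_\Omega^2\le C(B+w_J\mathsf S).\tag{5}$$
We also have $Ey=-H(Ev-v_J)$, so $|Ey|_\Omega^2\le CB$. By (4) and (5), $\|\operatorname{Cov}y\|_F\le C\mathsf S+C(w_J/n')(B+w_J\mathsf S)$. Therefore
$$E|y|_\Omega^2\le C(1+K)(B+w_J\mathsf S).$$
The law of total covariance gives
$$\operatorname{Cov}v^+=P(\operatorname{Cov}v)P^*+\eta^2H^*E[\operatorname{Cov}(y\mid v)]H+\eta^2E[\operatorname{Cov}(\hat H_2^*y\mid y)].$$
Taking Frobenius norms yields $\mathsf S^+\le q_0^2\mathsf S+C(1+K)(w_J/n')(B+w_J\mathsf S)$, which is the claim. ∎

Run the same iteration on separate batches, with $W$ and $Z$ exchanged, to obtain an independent vector $v'$ that targets $v'_J$. From here on, $\delta$ and $\mathsf S$ denote the larger value over the two runs. On the remaining half of the sample, compute
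$$\hat F(z)=\hat m_W^\top v+\hat m_Z^\top v'-v'^\top\hat Hv.$$
By (3), its conditional mean is $F_J-e'^\top He$, where now $e=v-v_J$ and $e'=v'-v_J'$. Independence gives
$$E|e'^\top He|^2\le\|H\|^2\,\|Eee^*\|_F\,\|Ee'e'^*\|_F\le C(\delta^2+\mathsf S)^2.$$
Its conditional variance is at most $C(1+|v|_\Omega^2)(1+|v'|_\Omega^2)/n$. Combining these bounds with (5) and Lemma C.1 gives
$$E|\hat F(z)-F(z)|\le C\Big(2^{-2sJ}+\delta^2+\mathsf S+\frac{B+w_J\mathsf S}{\sqrt n}\Big).\tag{6}$$

### C.4 Choice of levels

*First phase.* Choose a constant $c_0$ such that $q_0^2+CK(1+K)\le(1+q_0^2)/2$ whenever $K\le c_0$. At any level with $K\le c_0$, start from zero and take $\lceil C\log n\rceil$ steps. Since $2^{2\tau J}\le w_J\le C\sqrt n$, Lemma C.2 gives
$$\delta\le1/n,\qquad\mathsf S\le C\sqrt{K/n'}\,b_J+1/n.\tag{7}$$

If $s>\tau+d/4$, take $2^J\asymp n^{1/(4s)}$. Then $b_J\le2$, and $K$ is at most a negative power of $n$. So (6) is at most $Cn^{-1/2}$.

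Otherwise, let $J_0$ be the largest level with $K\le c_0$, so that $2^{J_0(4\tau+d)}\asymp n/\log n$. If $s=\tau+d/4$, then (6) at level $J_0$ is at most $C(\log n/n)^{1/2}$.

*Second phase, for $s<\tau+d/4$.* Now $\beta<1/2$, and
$$b_{J_0}/\sqrt{n'}\le n'^{-1/2}+C2^{-2sJ_0}2^{-J_0d/2}.$$
Hence there is a constant $a>0$ such that $b_{J_0}/\sqrt{n'}$, and the bound on $\mathsf S$ in (7), are both at most $n^{-\beta-3a}$ for large $n$.

Let $k=\lceil\vartheta\sqrt{\log n}\rceil$, where $\vartheta>0$ is a small constant. Pad both iterates with zeros to level $J=J_0+k$, and take $k$ further steps at that level. By Lemma C.1, this phase starts with $\delta\le C2^{-sJ_0}$. Throughout it, we therefore have $K\le e^{Ck}$ and $B\le e^{Ck}b_{J_0}$. At its end, Lemma C.2 gives
$$\delta^2\le Cq_0^{2k}2^{-2sJ_0},\qquad\mathsf S\le e^{Ck^2}n^{-\beta-3a}\le n^{-\beta-2a},$$
where the last inequality holds for $\vartheta$ small enough.

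Since $e^{Ck}=n^{o(1)}$ and $w_J/\sqrt n\le\sqrt K$, the last two terms of (6) are at most $n^{-\beta-a}$. The first two are at most
$$C\big(2^{-2sk}+q_0^{2k}\big)(\log n/n)^\beta\le n^{-\beta}e^{-c\sqrt{\log n}}.$$
The two phases use $O(\log n)$ batches in total, as required. ∎

## D The lower bound in Theorem 3

All models in this section have replicated proxies and a binary loss $\ell=V\in\{0,1\}$.

### D.1 Construction

Let $k=\lceil\sqrt{\log n}\rceil$, and let $J$ be the smallest level with $2^{J(4\tau+d)}\ge ne^{3k}$. Choose $k$ disjoint sets $I_1,\dots,I_k$ of level-$J$ indices, each of size $M=\lfloor c2^{Jd}/k\rfloor$, such that all the corresponding wavelets have disjoint supports. Write $I$ for their union.

The models are indexed by a sign $\omega$ and by signs $(\sigma_\alpha)_{\alpha\in I}$, with $\sigma_\alpha=1$ on $I_1$. Let $U$ be the matrix whose $i$th column $u_i$ has entries $\sigma_\alpha/\sqrt M$ on $I_i$ and zeros elsewhere. These columns are orthonormal. Let $B_\omega$ be the symmetric $k\times k$ matrix of a weighted cycle, with weight $1/4$ on each edge $\{i,i+1\}$ and weight $\omega/4$ on $\{k,1\}$. Then $\|B_\omega\|\le1/2$.

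Fix a small constant $\gamma\in(0,1/2)$. Put $\gamma_j=\gamma2^{-2\tau j}$ and $\epsilon_0^2=\gamma2^{-2sJ}/4$. On the indices $\alpha\neq0$, define
$$G=\operatorname{diag}(\gamma_{|\alpha|})+\gamma_JUB_\omega U^\top,\qquad b=\sqrt{\gamma_J}\,\epsilon_0u_1.$$
Set
$$\epsilon_\omega^2=b^\top G^{-1}b=\epsilon_0^2\,[(\mathrm{Id}+B_\omega)^{-1}]_{11}\in[\tfrac23\epsilon_0^2,\,2\epsilon_0^2].$$
The matrix $G-bb^\top/\epsilon_\omega^2$ is positive semidefinite, by Cauchy–Schwarz.

Let the anchor $A=(\xi,(\zeta_\alpha)_{\alpha\neq0})$ consist of independent uniform signs. Define
$$f=\xi b/\epsilon_\omega+(G-bb^\top/\epsilon_\omega^2)^{1/2}\zeta,\qquad f(w)=\sum_{\alpha\ne0}f_\alpha\psi_\alpha(w).$$
Given $A$, let $W$ and $Z$ be independent with density $1+f$. Let $\ell$ be an independent Bernoulli variable with mean $r=(1+\epsilon_\omega\xi)/2$.

### D.2 The models belong to $\mathcal P$

Outside $I$ we have $|f_\alpha|=\sqrt{\gamma_{|\alpha|}}$. On $I$, the matrix square root has the form $\sqrt{\gamma_J}(\mathrm{Id}+UB'U^\top)$ with $\|B'\|\le1$. Each row of $U$ has norm $M^{-1/2}$, and the restriction of $\zeta$ to $I$ has norm $\sqrt{kM}$. Hence $|f_\alpha|\le4\sqrt{k\gamma_J}$ on $I$. It follows that
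$$\sup_w|f(w)|\le C\sqrt\gamma\sum_j2^{-j(\tau-d/2)}+C\sqrt k\,2^{-J(\tau-d/2)}\le\tfrac14$$
for small $\gamma$ and large $n$. Thus $1+f$ is a density, and the density of $(W,Z)$ is at most 2.

We have $T\psi_\alpha=f_\alpha$, $Ef=0$ and $Eff^\top=G$. The matrix $G$ lies between $\frac12$ and $\frac32$ times its diagonal. So Assumption 3 holds for $L\ge2/\gamma$.

Let $h=G^{-1}b$, which is supported on $I$. We have $h^\top(G-bb^\top/\epsilon_\omega^2)h=0$. Viewing $h$ as a function, this gives $Th=h^\top f=\epsilon_\omega\xi$. Also,
$$\|h\|_{s-\tau}^2\le2^{2J(s-\tau)}\cdot2\epsilon_\omega^2/\gamma_J\le1.$$
Since $r$ takes two values, $\chi(r)=c_1+c_2\epsilon_\omega\xi$ with $|c_1|\le\|\chi\|_\infty$ and $|c_2|\le\|\chi'\|_\infty$. So Assumption 4 holds.

### D.3 The objectives are separated

Expand $[(\mathrm{Id}+B_\omega)^{-1}]_{11}$ as a sum over closed walks from vertex 1. A walk of length $l$ contributes $(-1/4)^l$ times $\omega$ raised to its winding number. Only walks of odd winding number contribute to the difference between $\omega=1$ and $\omega=-1$. Their lengths all have the parity of $k$, so their contributions have the same sign. At least one has length $k$. Hence
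$$|\epsilon_+^2-\epsilon_-^2|\ge4^{-k}\epsilon_0^2\ge n^{-\beta}e^{-C\sqrt{\log n}}.\tag{8}$$

For $r=(1+\epsilon\xi)/2$, direct calculation and Lemma A.1 give
$$\mathsf R_{\mathrm{Var}}=\tfrac12+\tfrac{\lambda\epsilon^2}4,\qquad\mathsf R_{KL}=\tfrac12+\kappa\log\cosh\tfrac{\lambda\epsilon}2,\qquad\mathsf R_H=\tfrac12+\tfrac12\big(\sqrt{\kappa^2+\epsilon^2}-\kappa\big),$$
and $E[r^2]=(1+\epsilon^2)/4$. Each is a smooth function of $\epsilon^2$ with positive derivative at zero. Each therefore depends only on $\omega$, and its two values differ by at least a constant times (8).

### D.4 The sign $\omega$ cannot be learned

Put $y=2\ell-1$, and use the uniform reference measure for $y$. The observed density is $E[(1+y\epsilon_\omega\xi)(1+f(w))(1+f(z))]$, which is at least $1/4$ for large $n$. Terms of odd degree in $(\xi,\zeta)$ have mean zero. So the density equals
$$1+y\sum_\alpha b_\alpha\big(\psi_\alpha(w)+\psi_\alpha(z)\big)+\sum_{\alpha,\alpha'}G_{\alpha\alpha'}\psi_\alpha(w)\psi_{\alpha'}(z).$$
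The vector $b$ and the diagonal of $G$ are the same in all models. The only terms that vary come from pairs $\{\alpha,\alpha'\}$ in neighboring sets of the cycle. Each has the form
$$\pm\frac{\gamma_J}{4M}\big(\psi_\alpha(w)\psi_{\alpha'}(z)+\psi_{\alpha'}(w)\psi_\alpha(z)\big).\tag{9}$$
The sign is $\sigma_\alpha\sigma_{\alpha'}$, multiplied by $\omega$ for pairs between $I_k$ and $I_1$. Different pairs have disjoint supports.

Give $\omega$ and the free signs $\sigma_\alpha$ independent uniform priors, and let the sample size be Poisson with mean $2n$. Given the signs, the points falling in the supports of (9) form independent Poisson processes. The remaining points carry no information.

For Poisson processes with intensities $\mu_+$ and $\mu_-$, the Hellinger affinity is $\exp(-\frac12\int(\sqrt{\mu_+}-\sqrt{\mu_-})^2)$. The squared Hellinger distance in Lemma A.2 is therefore at most $\int(\sqrt{\mu_+}-\sqrt{\mu_-})^2$. For one pair, using that both densities are at least $1/4$, this is at most
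$$2n\cdot4\cdot2\Big(\frac{\gamma_J}{4M}\Big)^2=\frac{n\gamma_J^2}{M^2}=:p.$$
By the choice of $J$, for large $n$ we have $M\le n$ and $2Mp\le Cke^{-3k}\le e^{-2k}$.

Form a graph on $\{o\}\cup I_2\cup\dots\cup I_k\cup\{o'\}$, with $\sigma_o=1$ and $\sigma_{o'}=\omega$. Its edges are as follows.

- Join all pairs in consecutive sets $I_i,I_{i+1}$, for $2\le i<k$, with $\pi_e=p$.
- Join $o$ to each $\alpha\in I_2$. This edge carries the $M$ processes between $\alpha$ and $I_1$, so we can take $\pi_e=Mp$.
- Join each $\alpha\in I_k$ to $o'$ in the same way.

This is the setting of Lemma A.2. A self-avoiding path from $o$ to $o'$ has length $l\ge k$. There are at most $M(2M)^{l-2}$ such paths of length $l$, and each is open with probability $(Mp)^2p^{l-2}$. Hence
$$P(o\leftrightarrow o')\le\sum_{l\ge k}M(2Mp)^l\le2ne^{-2k^2}\le2/n.$$
The mutual information between $\omega$ and the data thus tends to zero. By Pinsker's inequality, every test of $\omega$ has error probability at least $1/2-o(1)$. The same holds for a sample of size $n$, because the Poisson sample has at least $n$ points with probability tending to one.

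An estimator whose error is less than half the separation in Section D.3 determines $\omega$. This proves $\varepsilon_n\ge n^{-\beta}e^{-C\sqrt{\log n}}$.

For the bound $cn^{-1/2}$, keep any one of these proxy mechanisms. Let $\ell$ be independent of $A$, with mean either $1/2$ or $1/2+c/\sqrt n$. All four functionals change by order $n^{-1/2}$. The Kullback–Leibler divergence between the two samples is $O(c^2)$, so for small $c$ every test errs with probability at least $1/3$ under one of the two models. ∎

## E Proof of Corollary 1

*Part 1.* Split the sample into $N$ equal parts. For each $\theta$, apply the estimator of Section C to each part and take the median. By Markov's inequality, each estimate has error above $4\bar\varepsilon_{\lfloor n/N\rfloor}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-N/8}\le\delta/|\Theta|$. Take a union bound over $\theta$, and select a minimizer of the medians.

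*Part 2.* In either construction of Section D, add a second predictor whose loss is constant and equal to the midpoint of the two possible values of $\mathsf R$. It satisfies Assumption 4. Selecting the better predictor is equivalent to testing the two hypotheses, and a wrong selection costs half the separation.

*Part 3.* Let $\phi$ be the wavelets up to level $J$, multiplied by a constant, depending on $L$ and the basis, that gives the scaling required in Section 3.2. Use every level for which $t\le1$ at confidence $\delta/n$, and take the largest estimate.

By Lemma A.1, the worst-case intervention has $\sqrt q=C_\theta(\Lambda-r_\theta)^{-1}$, with $\Lambda\ge\kappa>1$ and $C_\theta\le1+\kappa$. Assumption 4, truncated at level $J$, then gives
$$\mathcal K_t(Q_\theta)\le C\big(2^{-2sJ}+t\,2^{2J(\tau-s)}\big).$$
At a level with $2^{J(4\tau+d)}\asymp n/\log(n|\Theta|/\delta)$, we have $t\le C2^{-2\tau J}$, so this is at most $C(\log(n|\Theta|/\delta)/n)^\beta$. Theorem 2 completes the proof. ∎

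## References

Abbe, E. and Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

Alabdulmohsin, I. et al. Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*, 2023.

Bonhomme, S., Jochmans, K., and Robin, J.-M. Non-parametric estimation of finite mixtures from repeated measurements. *JRSS B*, 2016.

Bühlmann, P. Invariance, causality and robustness. *Statistical Science*, 2020.

Butucea, C. and Meziani, K. Quadratic functional estimation in inverse problems. *Statistical Methodology*, 2011.

Chen, X. and Reiss, M. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.

Deaner, B. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2023.

Duchi, J., Hashimoto, T., and Namkoong, H. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982, 2020.

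Fuller, W. A. *Measurement Error Models*. Wiley, 1987.

Giné, E. and Nickl, R. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

Hu, Y. and Schennach, S. M. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Kostin, J., Gnecco, N., and Yang, F. Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710, 2025.

Krueger, D. et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.

Lasserre, J. B. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 2011.

Londschien, M. CVaR anchor regression protects against rare shifts. arXiv:2609.27034, 2026.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

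Oberst, M., Thams, N., Peters, J., and Sontag, D. Regularizing towards causal invariance: Linear models with proxies. *ICML*, 2021.

Polyanskiy, Y. and Wu, Y. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

Rahiminasab, Z., Soumi, R., Klami, A., and Kaski, S. Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158, 2026.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P., and Peters, J. Anchor regression: Heterogeneous data meet causality. *JRSS B*, 2021.

Srivastava, M., Hashimoto, T., and Liang, P. Robustness to spurious correlations via human annotations. *ICML*, 2020.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

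Tsai, K. et al. Proxy methods for domain adaptation. *AISTATS*, 2024.

Weber, M. et al. Certifying out-of-domain generalization for blackbox functions. *ICML*, 2022.
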